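\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gs}{\mathbb{G}_n^*}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Short Proof of the Bernstein--von Mises Theorem for Robust Bayesian Additive Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RoBART, introduced by Breunig, Liu and Yu, is a corrected posterior for the mean of an outcome that is missing at random, built on Bayesian additive regression trees (BART). We give an elementary proof of their Bernstein--von Mises (BvM) theorem for its cross-fitted version. A variance formula for the Bayesian bootstrap reduces the theorem to posterior consistency at the sample points, with no rate. Consistency follows by summing a fixed power of the prior probabilities over all forests. The proof needs no sieve, contraction rate, Laplace transform or empirical process theory, and it quotes no result about trees. It treats the sparse and additive models together and weakens the conditions on smoothness, dimension and pilot estimators. We state explicitly a support condition on the step heights that the original proof uses tacitly, and show that it cannot be omitted.
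\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian additive regression trees \citep{chipman2010} are a common choice for the outcome regression in missing-data and causal problems. Inference on a population mean is delicate with this prior, because the functions it generates need not lie in a Donsker class. \citet{BLY}, henceforth BLY, address the problem by correcting every posterior draw with pilot estimators. Their main result, Theorem~8, is a BvM theorem for the cross-fitted corrected posterior under primitive conditions on the BART prior.\footnote{Numbers of results and assumptions in BLY refer to the version dated September 22, 2026.}

BLY first analyze an uncorrected one-step posterior, through a Laplace transform approximation that is uniform over a Glivenko--Cantelli class. They then show that their correction estimates the bias of this posterior uniformly at order $o(n^{-1/2})$. To verify the conditions for BART, they derive a near-minimax contraction rate from the theorem of \citet{ggv2000}, with a sieve and prior bounds drawn from \citet{rockovasaha2019} and \citet{jeong2023}. A multiplier inequality and a chaining bound quoted from \citet{han2021} control the remaining empirical process.

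We replace this argument by two steps. The first starts from an identity recorded by BLY: a corrected draw, minus its center, is a centered Bayesian-bootstrap average of a score. Given the data and the regression draw, the variance of such an average is at most $1/n$ times the empirical second moment of the score. The score may therefore be replaced by the efficient influence function as soon as the two are close at the sample points, and the scalar central limit theorem applies. The bias of the uncorrected posterior never has to be estimated.

The second step proves that the BART posterior is consistent at the sample points. Since no rate is needed, one forest of bounded size supplies enough prior mass near the truth. Overfitting is excluded by showing that the $\rho$-th powers of the prior probabilities of all forests sum to $e^{o(n)}$ for some fixed $\rho<1$. This sum is easy to bound because, with the splits of $T$ trees listed by depth, the $i$-th has prior probability at most $T/i$.

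Both steps are proved in full. Beyond elementary inequalities, they use only the law of large numbers, Lindeberg's theorem, and the moments of the normal and Dirichlet laws. The resulting Theorem~\ref{thm:bart} contains Theorem~8 of BLY, read with the support condition discussed in Remark~\ref{rem:range}. It allows any modulus of continuity and $\log p=o(n)$, and it requires no rate for the propensity score pilot and nothing of the regression pilot.

\textit{Related literature.}
The closest work is BLY, whose proof is the only earlier one we know of. The procedure, the theorem and the identity \eqref{eq:identity} are theirs. Their analysis builds on \citet{ray2020,ray2021} and \citet{yiu2025}, where conditioning on the nuisance draw is already central; see also \citet{melnychuk2026}. The central limit theorem for the Bayesian bootstrap goes back to \citet{lo1987}. Our variance argument is the conditional Chebyshev argument of sample splitting \citep{chernozhukov2018}, with the bootstrap weights in the role of the fresh sample. \citet{lin2026} prove bootstrap validity for double machine learning (DML) with nuisance estimates fitted outside the fold, and \citet{sert2025} avoid Donsker conditions for a different Bayesian procedure. Both assume convergence of the nuisance fits. Here the regression is drawn from a posterior fitted inside the fold, and its convergence has to be proved.

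The consistency argument combines the prior mass condition of \citet{schwartz1965} with the summability idea of \citet{walker2004}, in the form with a general power found in \citet{zhang2006} and \citet{xing2009}. Lemma~\ref{lem:consistency} is a regression version of these results. For forests, \citet{rockova2020} and \citet{jeong2023} obtain contraction rates through sieves, and \citet{linero2018yang} show that sieves can be avoided if the likelihood is tempered. Our posterior is not tempered. Listing nodes by depth to exploit geometrically decaying split probabilities is an idea of \citet{rockovasaha2019}. What we add is the reduction of the RoBART theorem to consistency and the direct calculations for the sparse tree prior in Appendix~\ref{app:trees}.

\textit{Organization.}
Section~\ref{sec:setup} recalls the model and the procedure. Section~\ref{sec:high} states a BvM theorem for any consistent posterior, and Section~\ref{sec:bart} states the main theorem. The theorems are proved in Appendix~\ref{app:main} from two general lemmas in Appendix~\ref{app:lemmas} and two lemmas on trees in Appendix~\ref{app:trees}. Appendix~\ref{app:high}, which the main theorem does not use, recovers the high-level theorems of BLY.

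\textit{Notation.}
Let $\Pn[g]=n^{-1}\sum_i g(Z_i)$ and $\Pn^*[g]=\sum_iW_{ni}g(Z_i)$, where $W_{ni}=e_i/\sum_{j\le n}e_j$ with independent $\mathrm{Exp}(1)$ variables $e_i$ \citep{rubin1981}. Put $\Gs=\sqrt n(\Pn^*-\Pn)$. The norms of $L^2(\Pn)$ and $L^2(P_0)$ are $\|\cdot\|_n$ and $\|\cdot\|_2$. The symbol $\cD$ stands for all data, including pilot estimators and fold assignments. The symbols $o_P$, $O_P$ and $\to_P$ refer to the joint law of data, posterior draws and weights. Finally, $d_{BL}(Q,Q')=\sup|Q[f]-Q'[f]|$, with the supremum over $\|f\|_\infty+\mathrm{Lip}(f)\le1$.

\section{Setup and Procedure}\label{sec:setup}

\subsection{The Missing-data Model}

The observations $Z_i=(R_iY_i,R_i,X_i)$, $i\le n$, are i.i.d.\ with law $P_0$, where $R_i\in\{0,1\}$ indicates whether $Y_i$ is seen. Since the number of covariates may grow, $P_0$ may depend on $n$. Write
\[
\pi_0(x)=P_0(R=1\mid X=x),\qquad m_0(x)=\E_0[Y\mid R=1,X=x],\qquad U=R\,(Y-m_0(X)).
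\]

\begin{assumption}[Missingness]\label{as:id}
$Y$ and $R$ are independent given $X$, and $\pi_0\ge c$ for a constant $c>0$.
\end{assumption}

The target is $\chi_0=\E_0[Y]$. Its efficient influence function and efficiency bound are
\[
\widetilde\chi_0(Z)=m_0(X)+U/\pi_0(X)-\chi_0,\qquad v_0=\E_0[\widetilde\chi_0^2(Z)].
\]

\subsection{The Corrected Posterior}

Given pilot estimators $\widehat\pi$ and $\widehat m$, let $\widehat\gamma=R/\widehat\pi(X)$ and define the score
\[
\psi_m(Z)=m(X)+\widehat\gamma\,(Y-m(X)).
\]
A prior $\Pi$ on a parameter $\eta$ induces a posterior for the regression function $m_\eta$. Draw $m_\eta$ from this posterior, and draw the weights independently of $(\cD,m_\eta)$. The RoBART draw and the augmented inverse-probability-weighted (AIPW) estimator are
\[
\check\chi_\eta=\Pn^*[\psi_{m_\eta}]-\Pn[(1-\widehat\gamma)(m_\eta-\widehat m)],\qquad
\widehat\chi_{\mathrm{AIPW}}=\Pn[\psi_{\widehat m}].
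\]
The subtracted term equals $\Pn[\psi_{m_\eta}-\psi_{\widehat m}]$. Hence, as noted in Corollary~5 of BLY,
\begin{equation}\label{eq:identity}
\sqrt n\,(\check\chi_\eta-\widehat\chi_{\mathrm{AIPW}})=\Gs[\psi_{m_\eta}].
\end{equation}

\subsection{The Cross-fitted Posterior}

Fix $K$ and split the indices, independently of the observations, into $K$ folds of size $n/K$. In fold $k$, compute the posterior and the weights from that fold alone, and use pilots $\widehat\pi^{(-k)}$ and $\widehat m^{(-k)}$ computed from the other folds. Let $\check\chi^k_\eta$ and $\widehat\chi^k$ be the resulting draw and AIPW estimator. Given $\cD$, the $K$ draws are made independently. Set
\[
\check\chi^{\mathrm{CF}}_\eta=\frac1K\sum_{k=1}^K\check\chi_\eta^k,\qquad
\widehat\chi_{\mathrm{DML}}=\frac1K\sum_{k=1}^K\widehat\chi^k .
\]
The conditional law of $\sqrt n(\check\chi^{\mathrm{CF}}_\eta-\widehat\chi_{\mathrm{DML}})$ is thus the convolution of the conditional laws of $(\sqrt n/K)(\check\chi^k_\eta-\widehat\chi^k)$, which is the law studied in Theorem~8 of BLY.

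\section{A BvM Theorem under High-level Assumptions}\label{sec:high}

In this section the prior and the likelihood are arbitrary.

\begin{assumption}[Moments and Consistency]\label{as:cons}
(i) The variables $m_0^2(X)$ and $U^2$ are uniformly integrable as $n$ varies.
(ii) $\|1/\widehat\pi\|_\infty=O_P(1)$.
(iii) $\|\widehat\pi-\pi_0\|_n=o_P(1)$ and $\|m_\eta-m_0\|_n=o_P(1)$.
\end{assumption}

For a fixed $P_0$, part (i) says only that $v_0<\infty$. The last condition in (iii) is equivalent to $\Pi(\|m_\eta-m_0\|_n>\delta\mid\cD)\to_P0$ for every $\delta>0$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:id} and~\ref{as:cons},
\[
d_{BL}\Big(\cL\big(\sqrt n(\check\chi_\eta-\widehat\chi_{\mathrm{AIPW}})\mid\cD\big),\,N(0,v_0)\Big)\to_P0 .
\]
\end{theorem}

Rates of convergence enter only if we also want the center to be efficient. Call an estimator $\widehat\chi$ efficient if
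\begin{equation}\label{eq:efficient}
\widehat\chi=\chi_0+\Pn[\widetilde\chi_0]+o_P(n^{-1/2}).
\end{equation}
Below, $\gamma_0=R/\pi_0(X)$, and suprema over function classes are taken to be measurable.

\begin{corollary}\label{cor:high}
Let Assumptions~\ref{as:id} and~\ref{as:cons}\,(i),(ii) hold, with pilots computed from an independent sample. Suppose that $\|\widehat\pi-\pi_0\|_2=O_P(r_n)$ and $\|\widehat m-m_0\|_2=O_P(\varepsilon_n)$, where $r_n$, $\varepsilon_n$ and $\sqrt n\,r_n\varepsilon_n$ tend to zero. Suppose also that $\Pi(m_\eta\in\mathcal G_n\mid\cD)\to_P1$ for classes $\mathcal G_n$ with envelopes $G_n$ such that
\begin{gather*}
\sup_{m\in\mathcal G_n}\|m-m_0\|_2=O(\varepsilon_n),\qquad
\sup_{m\in\mathcal G_n}|(\Pn-P_0)[m]|=o_P(1),\\
\lim_{C\to\infty}\limsup_{n\to\infty}\E_0[G_n^2\one\{G_n>C\}]=0 .
\end{gather*}
Let $\widehat\chi$ be any efficient estimator.

(a) We have $d_{BL}\big(\cL(\sqrt n(\check\chi_\eta-\widehat\chi)\mid\cD),N(0,v_0)\big)\to_P0$.

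(b) If also $\sup_{m\in\mathcal G_n}|(\Pn-P_0)[(\gamma_0-\widehat\gamma)(m-m_0)]|=o_P(n^{-1/2})$, the same holds with $\check\chi_\eta$ replaced by $\Pn^*[\psi_{m_\eta}]-b_{0,\eta}$, where $b_{0,\eta}=\Pn[(1-\gamma_0)(m_\eta-m_0)]$.
\end{corollary}

Parts (a) and (b) are Theorems~4 and~2 of BLY, respectively. Neither part needs their fourth-moment condition on $G_n$, and part (a) does not need their equicontinuity condition.

\section{The Cross-fitted BvM Theorem under Primitive Conditions}\label{sec:bart}

\subsection{The Tree Prior}\label{sec:prior}

The covariates lie in $[0,1]^p$. The split-net provides a finite set $\mathcal X_j\subset(0,1)$ of split points for each coordinate $j$, and we put $b=\max\{1,|\mathcal X_1|,\dots,|\mathcal X_p|\}$. The points of $\mathcal X_j$ cut $[0,1]$ into right-closed \emph{grid intervals}. Products of grid intervals are called \emph{grid cells}.

A forest $\cE$ consists of $T$ binary trees, each grown from the root $[0,1]^p$ at depth $0$. A node at depth $d$ is selected for splitting with probability $\nu^{d+1}$. It then draws a coordinate $j$ from a probability vector
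\[
\vartheta\sim\mathrm{Dir}(\zeta/p^\xi,\dots,\zeta/p^\xi),
\]
as in \citet{linero2018} and \citet{linero2018yang}. Next it draws $\tau$ uniformly from the points of $\mathcal X_j$ interior to its $j$-th side, and is divided according to whether $x_j\le\tau$. If there is no such point, the node stays a leaf. The trees may have independent vectors $\vartheta$ or share one; the proofs cover both cases.

The leaves receive independent heights with density $\phi_T$. The parameter $\eta$ consists of the forest and the heights, and $m_\eta(x)$ is the sum of the heights of the $T$ leaves containing $x$. If $D$ is the support of the law $\phi_T$, then $m_\eta$ takes values in $D_T=\{\beta_1+\dots+\beta_T:\beta_t\in D\}$. The posterior is formed with the $N(m_\eta(X_i),1)$ likelihood of the observed outcomes.

\subsection{Primitive Conditions}

\begin{assumption}[Outcome Model]\label{as:model}
Given $R=1$ and $X$, the outcome is $N(m_0(X),1)$, and $\log p=o(n)$. There is a set $\mathcal S$ of at most $q$ coordinates such that
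\[
|m_0(x)-m_0(y)|\le\omega\Big(\max_{j\in\mathcal S}|x_j-y_j|\Big)\qquad\text{for all }x,y\in[0,1]^p .
\]
Here $\omega$ is nondecreasing with $\omega(0+)=0$, and neither $q$ nor $\omega$ depends on $n$.
\end{assumption}

\begin{assumption}[Split-net]\label{as:net}
(i) $\log b=O(\log n)$. (ii) There are functions $g_n$, constant on every grid cell, with $\|g_n-m_0\|_\infty\to0$.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
(i) The quantities $T\ge1$, $\nu\in(0,1/2)$, $\zeta>0$, $\xi>1$ and $\phi_T$ are fixed, and $D$ is compact. (ii) $\sup_x\mathrm{dist}(m_0(x),D_T)\to0$.
\end{assumption}

\begin{remark}[Comparison of Assumptions]\label{rem:compare}
BLY take $m_0=\sum_{t\le T_0}m_0^t$, where $m_0^t$ depends on a set $\mathcal S_0^t$ of $q_t$ coordinates and is H\"older continuous with exponent $\alpha_t\in(0,1]$ and constant $H_t$. The numbers $T_0,q_t,\alpha_t,H_t$ are fixed, and $T_0=1$ is their sparse model. Assumption~\ref{as:model} then holds with $\mathcal S=\bigcup_t\mathcal S_0^t$ and $\omega(u)=\sum_tH_t(\sqrt{q_t}\,u)^{\alpha_t}$, since their condition $\log p=O(\min_tn^{q_t/(2\alpha_t+q_t)})$ gives $\log p=o(n)$. Their Assumption~5 gives our Assumption~\ref{as:net}, with $g_n$ the sum of their approximating trees. Their Assumption~6 gives our Assumption~\ref{as:prior}\,(i).
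\end{remark}

\begin{remark}[Support of the Heights]\label{rem:range}
Assumption~\ref{as:prior}\,(ii) says that the heights can reach the values of $m_0$. BLY do not list it, but the proof of their Lemma~D.1 needs positive prior mass on shrinking uniform neighborhoods of $m_0$, which implies it.

Without it the theorem is false. Take $T=1$, $\phi_1$ uniform on $[-1,1]$, $m_0\equiv10$, $\pi_0\equiv1/2$, and pilots equal to the truth. All the other conditions hold and $v_0=2$. Here $\psi_{m_\eta}=(20R+2U)+(1-2R)m_\eta$. By Lemma~\ref{lem:bootstrap}, applied in each fold, $\sqrt n(\check\chi_\eta^{\mathrm{CF}}-\widehat\chi_{\mathrm{DML}})=V+V'$ with $V$ asymptotically $N(0,102)$ and $\E[V'^2]\le1$. If $V+V'$ were asymptotically $N(0,2)$, Minkowski's inequality for a subsequential limit in law of $(V,V')$ would give $\sqrt{102}\le\sqrt2+1$.
\end{remark}

\subsection{The BvM Theorem for BART}

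\begin{theorem}\label{thm:bart}
Suppose that Assumptions~\ref{as:id} and~\ref{as:model}--\ref{as:prior} are satisfied, and that $\|1/\widehat\pi^{(-k)}\|_\infty=O_P(1)$ and $\|\widehat\pi^{(-k)}-\pi_0\|_2=o_P(1)$ for each $k\le K$. Then, for any pilots $\widehat m^{(-k)}$,
\[
d_{BL}\Big(\cL\big(\sqrt n(\check\chi^{\mathrm{CF}}_\eta-\widehat\chi_{\mathrm{DML}})\mid\cD\big),\,N(0,v_0)\Big)\to_P0 .
\]
\end{theorem}

BLY require $\sqrt n\,\varepsilon_n\|\widehat\pi^{(-k)}-\pi_0\|_\infty\to_P0$, where $\varepsilon_n^2=\sum_tn^{-2\alpha_t/(2\alpha_t+q_t)}\log n$. Since $\sqrt n\,\varepsilon_n\to\infty$, this implies our consistency condition. By Remarks~\ref{rem:compare} and~\ref{rem:range}, both the sparse and the additive case of their Theorem~8 follow.

\begin{remark}[Role of the Product Rate]
Frequentist coverage also requires an efficient center, and this is where the pilot rates of BLY matter. Suppose that their condition above holds and that $\|\widehat m^{(-k)}-m_0\|_2=O_P(\varepsilon_n)$. Step~2 in Appendix~\ref{app:high}, applied in each fold, shows that $\widehat\chi_{\mathrm{DML}}$ satisfies \eqref{eq:efficient}. As $1\le v_0=O(1)$, Theorem~\ref{thm:bart} then gives asymptotically correct coverage of equal-tailed credible intervals.
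\end{remark}

\section{Conclusion}

The normal shape of the RoBART posterior requires only consistency of the regression posterior and of the propensity score pilot. Its location is the DML estimator and depends on the nuisance fits only through the pilots. Treating the two questions separately removes the need for a contraction rate, and consistency of BART can then be checked directly from the prior. For another uniformly bounded prior in the Gaussian model, it suffices to check the two conditions of Lemma~\ref{lem:consistency}.

\appendix

\section{Proofs of the Theorems}\label{app:main}

An $o_P(1)$ term does not affect a conditional limit law. Indeed, if $V'=o_P(1)$, then
\begin{equation}\label{eq:slutsky}
d_{BL}\big(\cL(V+V'\mid\cD),\cL(V\mid\cD)\big)\le\E[\min(|V'|,2)\mid\cD]\to_P0,
\end{equation}
because the bound has expectation tending to zero.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
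For any function $m$ we have $\psi_m=\chi_0+\widetilde\chi_0+\Delta_m$, where
\[
\Delta_m=(1-\widehat\gamma)(m-m_0)+(1/\widehat\pi-1/\pi_0)\,U .
\]
Let $\Lambda=\|1/\widehat\pi\|_\infty$. Separating the cases $|U|\le C$ and $|U|>C$ gives, for every $C>0$,
\begin{equation}\label{eq:delta}
\|\Delta_m\|_n\le(1+\Lambda)\|m-m_0\|_n+\frac{C\Lambda}{c}\|\widehat\pi-\pi_0\|_n+\Big(\Lambda+\frac1c\Big)\big\|U\one\{|U|>C\}\big\|_n .
\end{equation}
Take $m=m_\eta$. For fixed $C$ the first two terms are $o_P(1)$. The last norm has mean square $\E_0[U^2\one\{|U|>C\}]$, which tends to zero as $C\to\infty$, uniformly in $n$. Thus $\|\Delta_{m_\eta}\|_n=o_P(1)$.

The weights are independent of $(\cD,m_\eta)$, so Lemma~\ref{lem:bootstrap}\,(a) gives
\[
\E\big[\Gs[\Delta_{m_\eta}]^2\mid\cD,m_\eta\big]\le\|\Delta_{m_\eta}\|_n^2=o_P(1).
\]
By the conditional Chebyshev inequality, $\Gs[\Delta_{m_\eta}]=o_P(1)$. Since $\Gs$ vanishes on constants, \eqref{eq:identity} becomes
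\[
\sqrt n(\check\chi_\eta-\widehat\chi_{\mathrm{AIPW}})=\Gs[\widetilde\chi_0]+o_P(1).
\]
Now apply \eqref{eq:slutsky} and Lemma~\ref{lem:bootstrap}\,(b) with $g=\widetilde\chi_0$, whose square is uniformly integrable by Assumptions~\ref{as:id} and~\ref{as:cons}\,(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bart}]
We check Assumption~\ref{as:cons} in a given fold $k$. Replacing $n$ by $n/K$ does not change any of the growth conditions.

By Assumption~\ref{as:prior}, $m_0$ and all the functions $m_\eta$ are bounded by one constant for large $n$. Together with the Gaussian errors, this gives part (i). Part (ii) is assumed. Given the other folds, the squared empirical norm of $\widehat\pi^{(-k)}-\pi_0$ on fold $k$ has expectation $\|\widehat\pi^{(-k)}-\pi_0\|_2^2$, so it is $o_P(1)$. Lemmas~\ref{lem:mass} and~\ref{lem:sum} verify the two conditions of Lemma~\ref{lem:consistency}, which gives the rest of part (iii).

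By Theorem~\ref{thm:general}, the conditional law of $V_k=\sqrt{n/K}\,(\check\chi_\eta^k-\widehat\chi^k)$ is within $o_P(1)$ of $N(0,v_0)$. The $V_k$ are independent given $\cD$, and $\sqrt n(\check\chi^{\mathrm{CF}}_\eta-\widehat\chi_{\mathrm{DML}})=K^{-1/2}\sum_kV_k$. Replacing the $V_k$ one at a time by independent $N(0,v_0)$ variables bounds the distance in the theorem by $\sum_kd_{BL}(\cL(V_k\mid\cD),N(0,v_0))=o_P(1)$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

\subsection{The Bayesian Bootstrap}

\begin{lemma}\label{lem:bootstrap}
(a) For fixed values $g(Z_1),\dots,g(Z_n)$, the variable $\Gs[g]$ has mean zero and variance at most $\|g\|_n^2$.

(b) Let $g$ be a nonrandom function, possibly depending on $n$, with $g^2(Z)$ uniformly integrable. Then $d_{BL}\big(\cL(\Gs[g]\mid\cD),N(0,\mathrm{Var}_0\,g)\big)\to_P0$.
\end{lemma}

\begin{proof}
(a) The weights are $\mathrm{Dir}(1,\dots,1)$, so $\E W_{ni}=1/n$ and $\mathrm{Cov}(W_{ni},W_{nj})=(n\one\{i=j\}-1)/(n^2(n+1))$. The variance of $\Gs[g]$ is therefore $\frac n{n+1}(\Pn[g^2]-\Pn[g]^2)$.

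(b) With $a_i=g(Z_i)-\Pn[g]$ and $\bar e=n^{-1}\sum_ie_i$,
\[
\Gs[g]=\frac1{\bar e\sqrt n}\sum_{i=1}^n(e_i-1)a_i .
\]
By uniform integrability, $\mathrm{Var}_0\,g$ is bounded and the weak law gives $n^{-1}\sum_ia_i^2-\mathrm{Var}_0\,g\to_P0$. Also $\max_i|a_i|/\sqrt n\to_P0$, because for every $\delta>0$
\[
P_0\big(\max_i|g(Z_i)|>\delta\sqrt n\big)\le\delta^{-2}\E_0[g^2\one\{|g|>\delta\sqrt n\}]\to0 .
\]
Every subsequence has a further subsequence along which both limits hold almost surely and $\mathrm{Var}_0\,g$ converges. Along it, Lindeberg's theorem applies to the sum conditionally on the data. Since $\bar e\to_P1$, the claim follows.
\end{proof}

\subsection{Posterior Consistency}

The likelihood involves only the points with $R_i=1$, while $\|\cdot\|_n$ involves all $n$ points. We pass from one to the other by conditioning on the covariates alone and averaging over the $R_i$.

\begin{lemma}\label{lem:consistency}
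Let Assumption~\ref{as:id} hold in the unit-variance Gaussian model, and let $\|m_\eta-m_0\|_\infty\le B$ for all $\eta$ and a constant $B>0$. Suppose there is a fixed $\rho\in(0,1)$ such that, for every fixed $\epsilon>0$:

(a) $\Pi(\|m_\eta-m_0\|_\infty\le\epsilon)\ge e^{-o(n)}$;

(b) the parameter space has a countable measurable partition $\mathcal A$ with $\sum_{A\in\mathcal A}\Pi(A)^\rho\le e^{o(n)}$, such that $\|m_\eta-m_{\eta'}\|_\infty\le\epsilon$ whenever $\eta$ and $\eta'$ lie in the same piece.

Then $\Pi(\|m_\eta-m_0\|_n>2\delta\mid\cD)\to_P0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
With $h_i=(m-m_0)(X_i)$, the log-likelihood ratio is $\ell(m)=\sum_i(U_ih_i-R_ih_i^2/2)$. If $\|m-m_0\|_\infty\le B$, then
\begin{equation}\label{eq:affinity}
\E_0\big[e^{\rho\ell(m)}\mid X_1,\dots,X_n\big]
=\prod_{i=1}^n\Big(1-\pi_0(X_i)\big(1-e^{-\rho(1-\rho)h_i^2/2}\big)\Big)\le e^{-c_1n\|m-m_0\|_n^2},
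\end{equation}
where $c_1=c\,(1-e^{-\rho(1-\rho)B^2/2})/B^2$. The inequality uses the concavity of $u\mapsto1-e^{-u}$ and the bound $1-u\le e^{-u}$.

Since $\E_0U^2\le1$, the event $F=\{\Pn[|U|]\le2\}$ has probability at least $1-1/n$. On $F$, any two functions within $B$ of $m_0$ satisfy
\[
|\ell(m)-\ell(m')|\le\kappa n\|m-m'\|_\infty,\qquad\kappa=2+B .
\]
Fix $\epsilon\le\delta$, and let $m_A$ be the regression function of one fixed element of each $A\in\mathcal A$. By (a) and $\ell(m_0)=0$, the denominator in Bayes' formula is at least $e^{-\kappa n\epsilon-o(n)}$ on $F$. Hence, on $F$,
\[
\Pi(A\mid\cD)\le\Pi(A\mid\cD)^\rho\le\Pi(A)^\rho\,e^{\rho\ell(m_A)}\,e^{2\kappa n\epsilon+o(n)},
\]
where the $o(n)$ term is nonrandom and the same for all $A$. A piece that meets $\{\|m_\eta-m_0\|_n>2\delta\}$ has $\|m_A-m_0\|_n>\delta$, and this last condition depends only on the covariates. Summing over the pieces that satisfy it and using \eqref{eq:affinity} and (b), we obtain
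\[
\E_0\big[\one_F\,\Pi(\|m_\eta-m_0\|_n>2\delta\mid\cD)\big]\le\exp\big(2\kappa n\epsilon-c_1n\delta^2+o(n)\big).
\]
This tends to zero if $\epsilon<c_1\delta^2/(2\kappa)$.
\end{proof}

\section{Two Bounds for the Tree Prior}\label{app:trees}

Assumptions~\ref{as:model}--\ref{as:prior} are in force throughout this appendix. A forest $\cE$ with $N$ splits has $N+T$ leaves. List its nodes by depth, breaking ties by tree and then from left to right. Let the $i$-th split in this order have depth $d_i$, coordinate $j_i$, and $s_i\le b$ available split points in that coordinate. Let $k_i<i$ be the number of earlier splits governed by the same vector $\vartheta$, and let $k_i(j)$ count those among them that use coordinate $j$.

Given the Dirichlet vectors, the $i$-th split contributes the factor $\nu^{d_i+1}\vartheta_{j_i}/s_i$ to the probability of $\cE$, and each leaf contributes a factor in $[1/2,1]$. The formula for Dirichlet moments therefore gives
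\begin{equation}\label{eq:weight}
2^{-(N+T)}w(\cE)\le\Pi(\cE)\le w(\cE),\qquad
w(\cE)=\prod_{i=1}^N\frac{\nu^{d_i+1}u_i(j_i)}{s_i},
\end{equation}
where $u_i$ is the probability vector
\[
u_i(j)=\frac{a+k_i(j)}{pa+k_i},\qquad a=\zeta p^{-\xi}.
\]

\begin{lemma}\label{lem:mass}
Condition (a) of Lemma~\ref{lem:consistency} holds.
\end{lemma}

\begin{proof}
Choose an integer $M$ with $\omega(1/M)\le\epsilon/4$. For $j\in\mathcal S$, keep only the smallest and largest points of $\mathcal X_j$, if any, in each interval $[(l-1)/M,l/M)$, $l\le M$. The kept points cut $[0,1]$ into at most $2M+1$ intervals. Each of these either is a grid interval, or contains a discarded point and so has length at most $1/M$. Taking products over $j\in\mathcal S$ partitions $[0,1]^p$ into at most $(2M+1)^q$ boxes.

Let $x$ and $y$ lie in the same box. Obtain $z$ from $x$ by replacing $x_j$ with $y_j$ for those $j\in\mathcal S$ where the side of the box is a grid interval. Then $g_n(z)=g_n(x)$ and $\max_{j\in\mathcal S}|z_j-y_j|\le1/M$, so
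\[
|m_0(x)-m_0(y)|\le2\|g_n-m_0\|_\infty+\epsilon/4=\epsilon/4+o(1).
\]

Let $\cE$ be a forest in which every tree produces this partition, by cutting one coordinate after another. It has $N\le T(2M+1)^q$ splits, a bound free of $n$. In each box pick a point $x$, and use Assumption~\ref{as:prior}\,(ii) to pick $T$ heights in $D$ with sum $m_0(x)+o(1)$. For large $n$ the resulting function is uniformly within $\epsilon/2$ of $m_0$. It stays within $\epsilon$ if every height moves by at most $\epsilon/(2T)$. Each height falls in its permitted range with prior probability at least
\[
\lambda=\min_{\beta\in D}\int_{|u-\beta|\le\epsilon/(2T)}\phi_T(u)\,\mathrm du,
\]
which is positive because the integral is continuous and positive on the compact set $D$. Finally, $d_i+1\le N$ and $u_i(j_i)\ge a/(\zeta+N)$. By \eqref{eq:weight},
\[
\Pi(\|m_\eta-m_0\|_\infty\le\epsilon)\ge\Big(\frac\lambda2\Big)^{N+T}\Big(\frac{\nu^N\zeta}{(\zeta+N)\,b\,p^{\xi}}\Big)^N=e^{-O(1+\log b+\log p)}=e^{-o(n)}.\qedhere
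\]
\end{proof}

\begin{lemma}\label{lem:sum}
Condition (b) of Lemma~\ref{lem:consistency} holds.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:net}\,(i) we can fix $\rho<1$ with $\rho\ge\max\{3/4,1/\xi\}$ and $b^{2(1-\rho)}=o(n)$. Cut $D$ into a fixed number $J$ of sets of diameter at most $\epsilon/T$. A piece $A$ specifies a forest and, for every leaf, the set containing its height. Two functions from the same piece differ by at most $\epsilon$. A forest with $N$ splits gives $J^{N+T}$ pieces, each of prior probability at most $w(\cE)$. We sum $w(\cE)^\rho$ over these forests, using the fact that $\sum_{l\le k}x_l^\rho\le k^{1-\rho}$ for nonnegative $x_l$ with $\sum_lx_l\le1$.

\emph{Shapes.} The shape of the forest is determined by marking each of its $2N+T$ nodes, in order, as a split or a leaf. So there are at most $2^{2N+T}$ shapes. The first $i$ splits have depth at most $d_i$, and there are fewer than $T2^{d_i+1}$ nodes of such depth. Therefore
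\[
\nu^{d_i+1}\le2^{-(d_i+1)}\le T/i .
\]

\emph{Split points.} Summing $s_i^{-\rho}$ over the $s_i$ choices of the $i$-th split point gives at most $b^{1-\rho}$.

\emph{Coordinates.} If $k_i=0$, which happens for at most $T$ indices, then $\sum_ju_i(j)^\rho\le p$. Otherwise, fewer than $i$ coordinates have $k_i(j)>0$, and every other coordinate has $u_i(j)\le a$. Since $\xi\rho\ge1$,
\[
\sum_{j=1}^pu_i(j)^\rho\le i^{1-\rho}+pa^\rho\le(1+\zeta^\rho)\,i^{1-\rho}.
\]

For a fixed shape, these bounds hold whatever the earlier splitting rules are. We may thus sum over the rules in the order $i=N,N-1,\dots,1$. With $x=4JT(1+\zeta^\rho)b^{1-\rho}$, and using $1-2\rho\le-1/2$, we get
\[
\sum_{A}\Pi(A)^\rho\le p^T\sum_{N\ge0}J^{N+T}2^{2N+T}\prod_{i=1}^N\Big[\Big(\frac Ti\Big)^{\rho}b^{1-\rho}(1+\zeta^\rho)\,i^{1-\rho}\Big]
\le(2Jp)^T\sum_{N\ge0}\frac{x^N}{\sqrt{N!}} .
\]
By the Cauchy--Schwarz inequality the last series is at most
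\[
\Big(\sum_{N\ge0}2^{-N}\Big)^{1/2}\Big(\sum_{N\ge0}\frac{(2x^2)^N}{N!}\Big)^{1/2}=\sqrt2\,e^{x^2}.
\]
Since $\log p=o(n)$ and $x^2=o(n)$, the sum is at most $e^{o(n)}$.
\end{proof}

\section{Recovering the High-level Theorems}\label{app:high}

Corollary~\ref{cor:high} assumes a uniform law of large numbers, which we convert to the empirical norm with two textbook inequalities. For a class $\mathcal F$ with integrable envelope and independent random signs $\sigma_i$, put
\[
\Gamma(\mathcal F)=\E\sup_{f\in\mathcal F}|(\Pn-P_0)[f]|,\qquad
\mathcal R(\mathcal F)=\E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(Z_i)\Big| .
\]
Symmetrization gives $\Gamma(\mathcal F)/2\le\mathcal R(\mathcal F)\le2\Gamma(\mathcal F)+\sup_f|P_0[f]|$ \citep[Lemmas~2.3.1 and~2.3.6]{vdvw1996}. The contraction principle gives $\mathcal R(\{|f|:f\in\mathcal F\})\le2\mathcal R(\mathcal F)$ \citep[Theorem~4.12]{ledoux1991}.

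\begin{proof}[Proof of Corollary~\ref{cor:high}]
\emph{Step 1: Consistency.} Conditioning on the auxiliary sample gives $\|\widehat\pi-\pi_0\|_n=o_P(1)$. Let $\mathcal H=\{m-m_0:m\in\mathcal G_n\}$. Its envelope $H=G_n+|m_0|$ satisfies the same tail condition as $G_n$. The variable $\sup_{h\in\mathcal H}|(\Pn-P_0)[h]|$ is $o_P(1)$, and it is at most $(\Pn+P_0)[H]$, which is bounded in $L^2$ for large $n$. Hence $\Gamma(\mathcal H)\to0$, and the inequalities above give
\[
\E\sup_{h\in\mathcal H}\Pn[|h|]\le8\Gamma(\mathcal H)+5\sup_{h\in\mathcal H}\|h\|_2\to0 .
\]
Since $\|h\|_n^2\le C\,\Pn[|h|]+\Pn[H^2\one\{H>C\}]$ for every $C$, we get $\sup_{h\in\mathcal H}\|h\|_n=o_P(1)$. So Assumption~\ref{as:cons} holds and Theorem~\ref{thm:general} applies.

\emph{Step 2: The center.} We have $\widehat\chi_{\mathrm{AIPW}}-\chi_0-\Pn[\widetilde\chi_0]=\Pn[\Delta_{\widehat m}]$. Given the auxiliary sample, the mean of this term satisfies
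\[
|P_0[\Delta_{\widehat m}]|=\big|P_0[(1-\pi_0/\widehat\pi)(\widehat m-m_0)]\big|\le\Lambda\|\widehat\pi-\pi_0\|_2\|\widehat m-m_0\|_2=o_P(n^{-1/2}).
\]
Its variance is at most $\|\Delta_{\widehat m}\|_2^2/n=o_P(1/n)$, because \eqref{eq:delta} also holds with $\|\cdot\|_2$ in place of $\|\cdot\|_n$. Thus $\widehat\chi_{\mathrm{AIPW}}$ is efficient and differs from $\widehat\chi$ by $o_P(n^{-1/2})$. Part (a) follows from \eqref{eq:slutsky}.

\emph{Step 3: The one-step posterior.} Taking $\widehat m=m_0$ in Step~2 shows that $\Pn[\psi_{m_0}]$ is efficient. Moreover,
\[
\sqrt n\big(\Pn^*[\psi_{m_\eta}]-b_{0,\eta}-\Pn[\psi_{m_0}]\big)=\Gs[\psi_{m_\eta}]+\sqrt n\,\Pn[(\gamma_0-\widehat\gamma)(m_\eta-m_0)].
\]
On the event $m_\eta\in\mathcal G_n$, the additional condition in (b) bounds the absolute value of the last term by $o_P(1)+\sqrt n\,\Lambda\|\widehat\pi-\pi_0\|_2\sup_{h\in\mathcal H}\|h\|_2=o_P(1)$. Part (b) follows from \eqref{eq:identity}, Theorem~\ref{thm:general} and \eqref{eq:slutsky}.
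\end{proof}

\begin{thebibliography}{99}

\bibitem[Breunig et~al.(2025)]{BLY}
C.~Breunig, R.~Liu, and Z.~Yu. Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634, 2025. Version of September 22, 2026.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chipman et~al.(2010)]{chipman2010}
H.~A. Chipman, E.~I. George, and R.~E. McCulloch. BART: Bayesian additive regression trees. \emph{Annals of Applied Statistics}, 4:266--298, 2010.

\bibitem[Ghosal et~al.(2000)]{ggv2000}
S.~Ghosal, J.~K. Ghosh, and A.~W. van~der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531, 2000.

\bibitem[Han(2021)]{han2021}
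Q.~Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Annals of Statistics}, 49:2642--2671, 2021.

\bibitem[Jeong and Ro\v{c}kov\'a(2023)]{jeong2023}
S.~Jeong and V.~Ro\v{c}kov\'a. The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2008.06620.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lin and Han(2026)]{lin2026}
Z.~Lin and F.~Han. Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239, 2026.

\bibitem[Linero(2018)]{linero2018}
A.~R. Linero. Bayesian regression trees for high-dimensional prediction and variable selection. \emph{Journal of the American Statistical Association}, 113:626--636, 2018.

\bibitem[Linero and Yang(2018)]{linero2018yang}
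A.~R. Linero and Y.~Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{Journal of the Royal Statistical Society, Series B}, 80:1087--1110, 2018.

\bibitem[Lo(1987)]{lo1987}
A.~Y. Lo. A large sample study of the Bayesian bootstrap. \emph{Annals of Statistics}, 15:360--375, 1987.

\bibitem[Melnychuk et~al.(2026)]{melnychuk2026}
V.~Melnychuk, E.~Javurek, and S.~Feuerriegel. Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314, 2026.

\bibitem[Ray and van~der Vaart(2020)]{ray2020}
K.~Ray and A.~W. van~der Vaart. Semiparametric Bayesian causal inference. \emph{Annals of Statistics}, 48:2999--3020, 2020.

\bibitem[Ray and van~der Vaart(2021)]{ray2021}
K.~Ray and A.~W. van~der Vaart. On the Bernstein--von Mises theorem for the Dirichlet process. \emph{Electronic Journal of Statistics}, 15:2224--2246, 2021.

\bibitem[Ro\v{c}kov\'a and Saha(2019)]{rockovasaha2019}
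V.~Ro\v{c}kov\'a and E.~Saha. On theory for BART. In \emph{Proceedings of AISTATS}, 2019. arXiv:1810.00787.

\bibitem[Ro\v{c}kov\'a and van~der Pas(2020)]{rockova2020}
V.~Ro\v{c}kov\'a and S.~van~der Pas. Posterior concentration for Bayesian regression trees and forests. \emph{Annals of Statistics}, 48:2108--2131, 2020.

\bibitem[Rubin(1981)]{rubin1981}
D.~B. Rubin. The Bayesian bootstrap. \emph{Annals of Statistics}, 9:130--134, 1981.

\bibitem[Schwartz(1965)]{schwartz1965}
L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Sert et~al.(2025)]{sert2025}
G.~Sert, A.~Chakrabortty, and A.~Bhattacharya. Bayesian semiparametric causal inference: Targeted doubly robust estimation of treatment effects. arXiv:2511.15904, 2025.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

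\bibitem[Walker(2004)]{walker2004}
S.~Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics}, 32:2028--2043, 2004.

\bibitem[Xing and Ranneby(2009)]{xing2009}
Y.~Xing and B.~Ranneby. Sufficient conditions for Bayesian consistency. \emph{Journal of Statistical Planning and Inference}, 139:2479--2489, 2009.

\bibitem[Yiu et~al.(2025)]{yiu2025}
A.~Yiu, E.~Fong, C.~Holmes, and J.~Rousseau. Semiparametric posterior corrections. \emph{Journal of the Royal Statistical Society, Series B}, 87, 2025. arXiv:2306.06059.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210, 2006.

\end{thebibliography}

\end{document}
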